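# The Cost of Averaging Separate Estimates of the Reciprocal of the Density Quantile Function

Claude

*Autonomous unpublished manuscript*

The reciprocal of the density at a quantile is estimated from several samples, of total size $N$, that share a distribution function up to unknown locations. The best sum of arbitrary separate estimates is compared with the best unrestricted estimate. The criterion is local asymptotic minimax mean square error, under a bound near the quantile on the $k$th derivative of the distribution function, $k\ge2$. For a fixed number of samples with limiting proportions $w_i>0$, the exact constant for sums is the value of a white noise problem. Merging any two samples strictly lowers it, and for equal samples it increases strictly with their number. It is below the best linear constant by an amount of exact order $\sum w_i^3$. The linear constant is the exact one when the largest proportion tends to zero and every sample is of larger order than $N^{2/(2k-1)}$. In both cases the unrestricted constant is that of a single sample, and averaging increases it by at most one quarter.

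## 1. INTRODUCTION

The asymptotic variance of a sample $p$th quantile depends on $\theta=1/f(F^{-1}(p))$. Babu and Rao [1] studied the estimation of $\theta$ from independent samples
$$X_{i1},\dots,X_{in_i},\qquad i=1,\dots,r,\qquad N=n_1+\dots+n_r,$$
where the $i$th sample has d.f. $F(x-\mu_i)$ and the $\mu_i$ are unknown. They found that a weighted average of $r$ separate kernel estimates has a smaller asymptotic mean square error than their kernel estimate from the pooled observations. This holds even when the samples come from splitting a single one.

Their comparison concerns two particular estimators at a fixed $F$. We ask how the *best* average compares with the *best* pooled estimate when accuracy is required uniformly near $F$. Does splitting cost anything when the separate estimates may be chosen freely? If so, how does the cost depend on the sample sizes?

Fix $p\in(0,1)$, an integer $k\ge2$, a number $L>0$ and a compact interval $I$ with $0$ in its interior. Put
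$$m=k-1,\qquad \delta=1/(2k-1).$$
Let $\mathcal F$ consist of the d.f.'s with $F(0)=p$ that have on $I$ a density $f$ such that $f(0)>0$ and $f^{(m-1)}$ is Lipschitz with constant $L$. Thus $\theta(F)=1/f(0)$. Nothing is assumed outside $I$.

Let $F_0\in\mathcal F$ be $k$ times continuously differentiable on $I$, with $|F_0^{(k)}|<L$ there, and put $\theta_0=\theta(F_0)$. With $\mathcal F(\varepsilon)=\{F\in\mathcal F:\sup|F-F_0|\le\varepsilon\}$, define
$$R_N^{\rm pool}(\varepsilon)=\inf_{\hat\theta}\ \sup_{F\in\mathcal F(\varepsilon),\ \mu\in\mathbb R^r}E(\hat\theta-\theta(F))^2,$$
the infimum being over all estimators. Let $R_N^{\rm av}(\varepsilon)$ be the same infimum over estimators of the form
$$\hat\theta=\sum_{i=1}^r T_i(X_{i1},\dots,X_{in_i}).\tag{1.1}$$
The $T_i$ are arbitrary measurable functions, so (1.1) allows any weights, windows, bias corrections and nonlinear separate estimates. Both risks will be of the order
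$$c_N=\theta_0^{3+\delta}L^{2\delta}N^{\delta-1}.$$

The constants come from a white noise model. Let $\mathcal G$ be the class of functions $g$ on $\mathbb R$ for which $g^{(m-1)}$ is Lipschitz with constant 1. Let $\mathcal G_c$ be the subclass with compact support. For positive weights $w=(w_1,\dots,w_r)$ with sum 1, observe
$$dY_i(x)=g(x)\,dx+w_i^{-1/2}\,dW_i(x),\qquad x\in\mathbb R,$$
where the $W_i$ are independent Brownian motions. Put
$$\rho(w)=\inf_{T_1,\dots,T_r}\ \sup_{g\in\mathcal G_c}E\Big(\sum_iT_i(Y_i)-g(0)\Big)^2,\qquad
\rho_\infty=\sup_{g\in\mathcal G\cap L^2}\frac{g(0)^2}{1+\int g^2}.\tag{1.2}$$
We write $\rho_r$ for $\rho(1/r,\dots,1/r)$.

The extreme values are classical. The number $\rho_1$ is the ordinary minimax risk, and $\rho_\infty$ is the minimax risk of linear estimators (Ibragimov and Khas'minskii [9]). Donoho and Liu [6] showed that $\rho_\infty\le1.25\rho_1$. That linear minimax estimators can be improved by nonlinear ones goes back to Sacks and Strawderman [12].

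Section 2 describes the constants in between. Merging two weights strictly lowers $\rho(w)$, and
$$\rho_1<\rho_2<\rho_3<\dots<\rho_\infty,\qquad \rho_\infty-\rho(w)\asymp\sum_iw_i^3 .$$
Section 3 shows that $\rho(w)$ is the exact constant for $R_N^{\rm av}$ when $r$ is fixed and $n_i/N\to w_i$. It also shows that $\rho_\infty$ is the exact constant when $\max n_i/N\to0$ and $\min n_i/N^{2\delta}\to\infty$. In both cases the constant for $R_N^{\rm pool}$ is $\rho_1$. So the ordering found in [1] is strictly reversed for every fixed $r\ge2$. Other related work is discussed in the Notes of Section 3.

## 2. THE MAIN THEOREM

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbb R)$. Put $\langle h,Y_i\rangle=\int h\,dY_i$ and $\bar Y=\sum w_iY_i$. A *rule* is an estimator $\sum T_i(Y_i)$, and its *risk* is its mean square error. In this section a polynomial always has degree less than $m$. Fix $\chi\in C_c^\infty(-2,2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. The letters $c,C$ denote positive constants that may change from line to line.

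The first lemma recalls the linear solution of [6, 9]. It adds a linear functional that detects when the bias of this solution is extreme.

**LEMMA 1.** *The supremum defining $\rho_\infty$ is attained at some $g_*$ with $g_*(0)>0$. This function is the limit, uniformly and in $L^2$, of members of $\mathcal G_c$. Put*
$$a=\frac{g_*(0)}{1+\|g_*\|^2},\qquad K=ag_*,\qquad \beta(g)=\frac{g(0)-\langle K,g\rangle}{a}.$$
*Then $\rho_\infty=a^2+\|K\|^2$, and $|\beta|\le1$ on $\mathcal G_c$. There is $s\in C_c^\infty$ with $\langle K,s\rangle=a$ such that, on $\mathcal G_c$,*
$$|\langle s,g\rangle|\le1,\qquad 1-\beta(g)^2\ge c\,(1-\langle s,g\rangle^2).\tag{2.1}$$

*Proof.* Taylor's formula and the equivalence of norms on polynomials give
$$|g^{(j)}(x)|\le C\big(t^{-j-1/2}\|g\|_{L^2[x,x+t]}+t^{m-j}\big)$$
for $g\in\mathcal G$, $j<m$ and $t>0$. In particular $|g(0)|\le C\|g\|^{2m/(2m+1)}$. A maximizing sequence is therefore bounded in $L^2$, and the Arzelà–Ascoli theorem and Fatou's lemma give a maximizer $g_*$.

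The same inequality shows that $g_*^{(j)}$ vanishes at infinity for $j<m$. Hence $\chi(\cdot/R)g_*\in(1+o(1))\mathcal G_c$ as $R\to\infty$, which gives the approximation.

Differentiating the ratio in (1.2) along the segment from $g_*$ to $g$ gives
$$g(0)-\langle K,g\rangle\le g_*(0)-a\|g_*\|^2=a.$$
By symmetry $|\beta|\le1$. The formula for $\rho_\infty$ follows from the definition of $a$.

By the Hahn–Banach and Riesz theorems there is a measure $\Psi$, of total variation at most 1, with $\beta(g)=\int g^{(m)}d\Psi$ for $g\in C_c^\infty$. Its $m$th derivative is a nonzero multiple of the unit mass at 0 minus $K$. So $\Psi$ is a nonzero integrable function, continuous away from 0. By mollification the representation holds on $\mathcal G_c$.

Choose an interval on which $\Psi$ has constant sign and is bounded away from zero. Choose a smooth $\zeta$ supported there, with that sign and with $\int|\zeta|=1$. Put $s=(-1)^m\zeta^{(m)}$, so that $\langle s,g\rangle=\int\zeta g^{(m)}\in[-1,1]$. Then
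$$1\mp\beta(g)\ge\int\big(|\Psi|\mp\Psi g^{(m)}\big)\ge c\,(1\mp\langle s,g\rangle).$$
Multiplying the two inequalities gives (2.1). Letting $g\to g_*$, where $\beta=1$, gives $\langle s,g_*\rangle=1$. ∎

**LEMMA 2.** *There are $c,C>0$, depending only on $k$, such that for all $r$ and $w$,*
$$c\sum w_i^3\le\rho_\infty-\rho(w)\le C\sum w_i^3 .$$
*Moreover $\rho(w)>0$.*

*Proof.* Put $\omega=\sum w_i^3$ and $S=\langle s,g\rangle$. The statistic
$$H_i=\langle s,Y_i\rangle^3-3w_i^{-1}\|s\|^2\langle s,Y_i\rangle$$
has mean $S^3$ and variance at most $Cw_i^{-3}$. Its covariance with $w_i\langle K,Y_i\rangle$ is $3aS^2$. For $\alpha>0$, the rule
$$\sum_i\big(w_i\langle K,Y_i\rangle-\alpha w_i^3H_i\big)$$
therefore has risk at most
$$(a\beta+\alpha\omega S^3)^2+\|K\|^2-6a\alpha\omega S^2+C\alpha^2\omega .$$
By (2.1) and $\beta S^3\le S^2$, this is at most
$$\rho_\infty-ca^2(1-S^2)-4a\alpha\omega S^2+C\alpha^2\omega .$$
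For a small $\alpha$ depending only on $k$, the last expression is at most $\rho_\infty-2a\alpha\omega$. This proves the left inequality.

For the right inequality, fix $g\in\mathcal G_c$ with $g(0)>0$. Let the signal be $\vartheta g$, where $\vartheta=\pm1$ with equal probabilities. For a rule of finite risk, write
$$T_i/g(0)=\text{constant}+a_i\vartheta+\epsilon_i,\qquad E(\epsilon_i\mid\vartheta)=0,\qquad v_i=E\epsilon_i^2 .$$
The average risk is at least $g(0)^2\{(1-\sum a_i)^2+\sum v_i\}$.

The second moment of $E(\vartheta\mid Y_i)$ is $J(w_i\|g\|^2)$, where, for a standard normal $Z$,
$$J(x)=E\tanh(x+\sqrt x\,Z)=x-x^2+O(x^3).$$
The Cauchy–Schwarz inequality gives $a_i^2\le(a_i^2+v_i)J(w_i\|g\|^2)$. Equivalently $a_i^2\le\kappa_iv_i$, where $\kappa_i$ is the value of $J/(1-J)$ at $w_i\|g\|^2$. Hence $(\sum a_i)^2\le\sum\kappa_i\sum v_i$, and minimizing over $\sum a_i$ gives
$$\rho(w)\ge\frac{g(0)^2}{1+\sum\kappa_i}>0 .$$
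The quadratic term cancels in $J/(1-J)$, so $J(x)/(1-J(x))\le x+Cx^3$ on bounded intervals. Letting $g\to g_*$, we obtain
$$\rho(w)\ge\frac{g_*(0)^2}{1+\|g_*\|^2+C\omega}\ge\rho_\infty-C\omega.\qquad∎$$

We next show that a small family of rules suffices, even on the larger class $\mathcal G$. Let $\mathcal B$ be the space of real functions whose Fourier transforms lie in $C_c^\infty$. Let $\mathcal B_0$ be the subspace orthogonal to polynomials. Call a rule *simple* if
$$T_i=w_i\langle h,Y_i\rangle+\varphi_i(\langle s_1,Y_i\rangle,\dots,\langle s_q,Y_i\rangle),\tag{2.2}$$
where

- $h\in\mathcal B$ and $\langle h,P\rangle=P(0)$ for every polynomial $P$;
- $s_1,\dots,s_q\in\mathcal B_0$;
- each $\varphi_i$ is smooth and bounded, with bounded derivatives.

Simple rules form a convex set. Adding a polynomial to $g$ does not change their errors. Their risks may thus be studied on
$$\mathcal G_0=\{g\in\mathcal G:g^{(j)}(0)=0\text{ for }j<m\}.$$
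This set is compact under locally uniform convergence. Since $|g(x)|\le|x|^m$ on $\mathcal G_0$, these risks are continuous on it.

We use the following case of Fan's minimax theorem [8]. Suppose a convex set of rules has continuous risks on a compact metric parameter space. Then its minimax risk equals the maximum over priors of its Bayes risk, and this maximum is attained.

**LEMMA 3.** *The infimum over simple rules of the maximal risk on $\mathcal G$ is $\rho(w)$. The infimum over simple rules with all $\varphi_i=0$ is at most $\rho_\infty$.*

*Proof.* Since $\mathcal G_c\subset\mathcal G$, only upper bounds are needed. Fix $\eta>0$.

Choose $\zeta_0,\dots,\zeta_{m-1}\in C_c^\infty(1,2)$ biorthogonal to $1,x,\dots,x^{m-1}$. Define
$$P_Rg(x)=\sum_{j<m}(x/R)^j\int\zeta_j(y)g(Ry)\,dy,\qquad
Ag=\frac1\ell\sum_{R=2,4,\dots,2^\ell}\chi(\cdot/R)\,(g-P_Rg).$$
The operator $A$ annihilates polynomials.

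For $g\in\mathcal G$, the $m$th derivative of the summand indexed by $R$ is $g^{(m)}$ on $|x|<R$ and zero on $|x|>2R$. In between it is bounded by $C$, by Taylor's formula and scaling. These intermediate regions are disjoint, so $|(Ag)^{(m)}|\le1+C/\ell$ almost everywhere.

The operators $\chi(\cdot/R)P_R$ all have the same Hilbert–Schmidt norm. They are mutually orthogonal in that norm, because they depend on $g$ on disjoint intervals. Thus the norm of $A$ on $L^2$ is at most $1+C\ell^{-1/2}$.

Finally, $g(0)-Ag(0)=\langle h_0,g\rangle$, where $h_0=\ell^{-1}\sum_RR^{-1}\zeta_0(\cdot/R)$. For large $\ell$ we therefore have
$$\|A\|\le1+\eta,\qquad \|h_0\|\le\eta,\qquad A\mathcal G\subset(1+\eta)\mathcal K,\tag{2.3}$$
where $\mathcal K$ is the compact set of members of $\mathcal G$ supported in $[-2^{\ell+1},2^{\ell+1}]$.

Take a rule with risk at most $\rho(w)+\eta$ on $\mathcal G_c$. The variance of each $T_i$ is bounded on $\mathcal K$. So is its mean, since
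$$(E_gT_i-E_0T_i)^2\le(e^{w_i\|g\|^2}-1)\operatorname{Var}_0T_i .$$
Under any prior on $\mathcal K$, each $T_i$ is thus square integrable. It can be approximated in mean square by statistics $\varphi_i(\langle e_1,Y_i\rangle,\dots,\langle e_q,Y_i\rangle)$, with $e_j\in C_c^\infty$ and $\varphi_i$ as in (2.2). By the minimax theorem, some rule of this form has risk at most $\rho(w)+2\eta$ throughout $\mathcal K$.

Now consider
$$\langle h_0,\bar Y\rangle+(1+\eta)\sum_i\varphi_i\Big(\frac{(\langle A^*e_j,Y_i\rangle)_{j\le q}}{1+\eta}+Z_i\Big).$$
Here the $Z_i$ are independent centered normal vectors that bring the covariance matrix of the $i$th argument up to $w_i^{-1}(\langle e_j,e_l\rangle)$. They exist by (2.3). The error is $\langle h_0,\bar Y-g\rangle$ plus $1+\eta$ times the error of the previous rule at the signal $Ag/(1+\eta)$. So the root risk on $\mathcal G$ is at most
$$\eta+(1+\eta)(\rho(w)+2\eta)^{1/2}.$$
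Averaging over the $Z_i$ does not increase it.

The kernels $h_0$ and $A^*e_j$ lie in $C_c^\infty$ and have the moments required in (2.2). Multiply their Fourier transforms by $\chi(\cdot/R)$ and let $R\to\infty$. The new kernels lie in $\mathcal B$, have the same moments, and converge in the Schwartz topology. Hence the risks converge uniformly on $\mathcal G_0$. This proves the first assertion.

For the second, the rule $\langle K,\bar Y\rangle$ has risk at most $\rho_\infty$ on $\mathcal K$, by Lemma 1. Approximate $K$ in $L^2$ by $e\in C_c^\infty$, and apply the same argument to the kernel $h_0+A^*e$. ∎

**LEMMA 4.** *Let $r\ge2$ and $w_i'=w_i+\alpha_iw_r$ for $i<r$, where $\alpha_i\ge0$ and $\sum\alpha_i=1$. Suppose that $w_i'>w_r$ whenever $\alpha_i>0$. Then $\rho(w')<\rho(w)$.*

*Proof.* We transform rules for $w$ into rules for $w'$, and then show that equality of the constants would force them to be zero.

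*Step 1: the transformation.* Let $T$ be a statistic of the type (2.2), based on an observation of weight $v$, and let $M(g)=E_gT$. The Hermite expansion of $T$ gives
$$\operatorname{Var}_gT=\sum_{j\ge1}V_j(T),\qquad V_j(T)=\frac{\|D^jM(g)\|^2}{j!\,v^j},\tag{2.4}$$
where the derivatives of $M$ carry the Hilbert–Schmidt norm. The same mean function can be obtained from an observation of larger weight, by adding independent noise and averaging over it.

Take a simple rule for $w$, with mean functions $M_i$. There is thus a simple rule $\sum_{i<r}T_i'$ for $w'$ with mean functions $M_i+\alpha_iM_r$. It has the same bias. By the Cauchy–Schwarz inequality,
$$V_j(T_i')\le\frac{w_i^j+\alpha_iw_r^j}{(w_i')^j}\,\big(V_j(T_i)+\alpha_iV_j(T_r)\big).$$
The fraction is 1 if $\alpha_i=0$. Otherwise it is at most $\lambda_i^{j-1}$, where $\lambda_i=\max(w_i,w_r)/w_i'<1$. Say $\alpha_1>0$. The old and new risks then satisfy
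$$R(g)-R'(g)\ge\sum_{j\ge2}(\lambda_1^{1-j}-1)V_j(T_1')\ge c\sum_{j\ge2}j\,V_j(T_1').\tag{2.5}$$
In particular $\rho(w')\le\rho(w)$, by Lemma 3.

*Step 2: consequences of equality.* Suppose $\rho(w')=\rho(w)$. From now on the $Y_i$ have weights $w_i'$, and $\bar Y=\sum w_i'Y_i$. Let $g$ have a prior $\pi$ on $\mathcal G_0$ that is least favorable for simple rules with these weights.

Let $\mathcal A_i$ be the completed $\sigma$-field generated by $\langle s,Y_i\rangle$, $s\in\mathcal B_0$. Let $\mathcal H$ be the closed span of the spaces $L^2(\mathcal A_i)$. Fix $h$ as in (2.2), and put $e_0=\langle h,\bar Y\rangle-g(0)$. The errors of simple rules form a dense subset of $e_0+\mathcal H$. So the element $e$ of least norm in $e_0+\mathcal H$ satisfies
$$e\perp\mathcal H,\qquad E(ee_0)=Ee^2=\rho(w').\tag{2.6}$$

Apply Step 1 to a sequence of simple rules whose maximal risks tend to $\rho(w)$. The Bayes risks of the new rules tend to $\rho(w')$. By (2.6) their errors converge to $e$ in mean square, and by (2.5)
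$$\int\sum_{j\ge2}j\,V_j(T_1')\,d\pi\to0.\tag{2.7}$$
Each error is the orthogonal sum of its bias and the variables $T_i'-E_gT_i'$, so these components converge separately. Hence
$$e=b(g)+\sum_{i<r}\Delta_i,$$
where, given $g$, each $\Delta_i$ is a centered function of $Y_i$. The function $b$ is bounded, because the maximal risks are. By (2.7), $\Delta_1$ has only a linear Hermite component:
$$\Delta_1=\langle K_g,Y_1-g\rangle\qquad\text{for some }K_g\in L^2(\mathbb R).$$

Fix $s\in\mathcal B_0$ and put $u=\langle K_g,s\rangle$. Let $U$ be the derivative of $T_1'$ with respect to a shift of $Y_1$ in the direction $s$. By (2.2), $U$ is $\mathcal A_1$-measurable. Its conditional mean $E_gU$ equals $w_1'\operatorname{Cov}_g(T_1',\langle s,Y_1\rangle)$, which converges to $u$ in $L^2(\pi)$. By (2.4),
$$\operatorname{Var}_gU\le w_1'\|s\|^2\sum_{j\ge2}j\,V_j(T_1').$$
So (2.7) gives $U\to u$ in mean square. Thus $u$, a function of $g$, is also $\mathcal A_1$-measurable.

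*Step 3: the contradiction.* For $\eta,t>0$, the variable $1\{u>\eta\}\exp(t\langle s,Y_1\rangle)$ belongs to $\mathcal H$. Its orthogonality to $e$, computed conditionally on $g$, reads
$$\int_{\{u>\eta\}}\big(b(g)+tu/w_1'\big)\exp(t\langle s,g\rangle)\,d\pi=0 .$$
Since $b$ is bounded, the integrand is positive for large $t$. Therefore $\pi(u>\eta)=0$. Replacing $s$ by $-s$ shows that $u=0$ almost surely.

Orthogonality of $e$ to $\exp\langle s,Y_1\rangle$ now gives
$$\int b(g)\exp\langle s,g\rangle\,d\pi=0\qquad\text{for all }s\in\mathcal B_0.$$
These exponentials span an algebra containing the constants. It separates the points of $\mathcal G_0$, since $\mathcal B_0$ contains the $m$th derivatives of all members of $\mathcal B$. By the Stone–Weierstrass theorem, $b=0$ almost surely.

So $e$ is orthogonal to all functions of $g$. As $\langle s,\bar Y\rangle\in\mathcal H$, it follows that
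$$E\big(e\,\langle s,\bar Y-g\rangle\big)=0\qquad\text{for }s\in\mathcal B_0.$$
The space $\mathcal B_0$ is dense in $L^2(\mathbb R)$, for it contains every member of $\mathcal B$ whose Fourier transform vanishes near 0. We may therefore take $s=h$ in the last identity, which gives $E(ee_0)=0$. By (2.6), $\rho(w')=0$, contrary to Lemma 2. ∎

Lemma 4 covers the merging of two weights, and also the passage from $r$ equal weights to $r-1$ equal weights. Together with Lemma 2 it gives the main result.

**THEOREM 1.** *Let $k\ge2$.*

(i) *Replacing two of the weights by their sum strictly decreases $\rho(w)$.*

(ii) *The sequence $\rho_r$ is strictly increasing.*

(iii) *With constants depending only on $k$,*
$$c\sum w_i^3\le\rho_\infty-\rho(w)\le C\sum w_i^3 .$$

*In particular, $\rho_1<\rho(w)<\rho_\infty$ whenever $r\ge2$, and $\rho_\infty-\rho_r$ is of exact order $r^{-2}$.*

*Remark.* For a unit variance normal mean bounded by $\tau$, the minimax risk is at least $0.8\,\tau^2/(1+\tau^2)$; see [7]. Applied to the families $\{tg:|t|\le1\}$, this gives the bound $\rho_\infty\le1.25\rho_1$ of [6]. Hence $\rho(w)/\rho_1<1.25$ for every $w$. For $k=2$ one has $g_*(x)=(3^{1/3}-|x|)_+$ and $\rho_\infty=3^{-1/3}$.

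## 3. AVERAGING AND POOLING OF SEVERAL SAMPLES

We return to the samples and to the assumptions on $F_0$ made in Section 1. Write $R_N\simeq\rho\,c_N$ if
$$\lim_{\varepsilon\to0}\ \limsup_{N\to\infty}\ |R_N(\varepsilon)/c_N-\rho|=0 .$$

**THEOREM 2.** (a) *If $r$ is fixed and $n_i/N\to w_i>0$ for each $i$, then*
$$R_N^{\rm av}\simeq\rho(w)\,c_N,\qquad R_N^{\rm pool}\simeq\rho_1c_N .$$

(b) *If $\max n_i/N\to0$ and $\min n_i/N^{2\delta}\to\infty$, then*
$$R_N^{\rm av}\simeq\rho_\infty c_N,\qquad R_N^{\rm pool}\simeq\rho_1c_N .$$

*Both statements remain true if the locations are known, or are known to be equal.*

*Proof.* We prove the lower bounds here, with all $\mu_i=0$. Location invariant estimators attaining them are constructed in the Appendix.

Fix $\varepsilon>0$. We first remove the $k$th derivative of $F_0$ at 0. Let
$$B(x)=\frac{x^k}{k!}\cdot\frac1\ell\sum_{R=2,4,\dots,2^\ell}\chi(x/R).$$
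As in Lemma 3, $-C/\ell\le B^{(k)}\le1+C/\ell$. Take $\ell$ large and then $t$ small. The d.f.
$$F_1(x)=F_0(x)-F_0^{(k)}(0)\,t^kB(x/t)$$
belongs to $\mathcal F(\varepsilon/2)$. It satisfies $\theta(F_1)=\theta_0$, $F_1^{(k)}(0)=0$, and $|F_1^{(k)}|<L$ on $I$.

Fix $0<L'<L$, and put $\lambda=(L'^2\theta_0N)^\delta$ and $\alpha=L'\lambda^{-m}$. Choose smooth probability densities $\zeta_-,\zeta_+$, supported in compact intervals of $I$ to the left and right of 0 on which $f_1>0$. For $g\in\mathcal G_c$, let $F_g$ be obtained by adding to the density of $F_1$ the function
$$\psi_g(x)=\alpha g(\lambda x)-\frac\alpha\lambda\Big(\zeta_-(x)\int_{-\infty}^0g+\zeta_+(x)\int_0^\infty g\Big).$$
For each fixed $g$, we have $F_g\in\mathcal F(\varepsilon)$ for large $N$. Moreover
$$\theta(F_g)=\theta_0-b_Ng(0)+o(b_N),\qquad b_N=\theta_0^2\alpha,\qquad b_N^2=(L'/L)^{2\delta}c_N .$$

The functions $\psi_g/f_1$, taken as zero where $\psi_g=0$, are linear in $g$. They are centered under $F_1$ and tend uniformly to zero, and
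$$N\int\psi_g\psi_{\tilde g}/f_1\to\langle g,\tilde g\rangle .$$
Hence, under $F_1$, the log likelihood ratios of the $i$th sample converge in finite-dimensional distributions to $w_i^{1/2}\int g\,dW_i-w_i\|g\|^2/2$. These are the log likelihood ratios of $Y_i$.

In case (a), take estimators (1.1) whose maximal risks, divided by $b_N^2$, converge along a subsequence to a finite number $\bar\rho$. Put $t_{iN}=(E_{F_1}T_i-T_i)/b_N$, and add the bounded constant $(\theta_0-E_{F_1}\hat\theta)/b_N$ to $t_{1N}$. Each $t_{iN}$ has a bounded second moment under $F_1$, and
$$\sum_it_{iN}-g(0)=-\frac{\hat\theta-\theta(F_g)}{b_N}+o(1).$$

Pass to a further subsequence along which each $t_{iN}$ converges in law jointly with the log likelihood ratios of its sample. It suffices to arrange this for a countable $L^2$-dense set of $g$; the covariance limit above extends it to all $g\in\mathcal G_c$. By Le Cam's third lemma [13, Theorem 6.6], $t_{iN}$ then converges in law under every $F_g$ to a randomized statistic of $Y_i$. The randomization does not depend on $g$, and the limits are independent over $i$.

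By Fatou's lemma, the sum of these statistics has risk at most $\bar\rho$ on $\mathcal G_c$. Averaging over the randomizations gives $\rho(w)\le\bar\rho$. Letting $L'\uparrow L$ proves the lower bound for $R_N^{\rm av}$ in (a).

The lower bound for $R_N^{\rm pool}$ is the case $r=1$ of this argument.

In case (b), fix an integer $j$ and collect the samples into $j$ groups, each of size $N/j+o(N)$. An estimator (1.1) is also a sum over these groups, so $\liminf R_N^{\rm av}(\varepsilon)/c_N\ge\rho_j$. By Theorem 1, $\rho_j\to\rho_\infty$. ∎

*Note 1.* Theorem 2 does not conflict with [1]. There $F$ is fixed, the bias is negligible, and the separate estimates use the wider windows $n_i^{-\delta}$. Gains at a fixed distribution of this kind are studied by Brown, Low and Zhao [4]. Banerjee, Durot and Sen [2] showed that averaging isotonic estimates gives such a gain at the price of a larger maximal risk. Their results concern specified separate estimates, whereas the strict loss found here applies to all of them.

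*Note 2.* Low [11] showed that, in white noise, affine estimators give the best trade-off between maximal bias and maximal variance. See [5] for lower bounds in other models. With equal weights and identical separate estimates, our criterion is the maximum of the *sum* $(\text{bias})^2+\text{variance}/r$. By Theorem 1, linear estimators are not optimal for it at any finite $r$, and their excess risk is of order $r^{-2}$.

*Note 3.* For samples arriving serially, [1] proposes to keep one running average. Under the conditions of Theorem 2(b), this costs at least the factor $\rho_\infty/\rho_1>1$, whatever is averaged. The pooled estimator in the Appendix is a function of finitely many averages. So, when $N$ is known in advance, a fixed finite number of running averages comes within any prescribed margin of $\rho_1$.

*Note 4.* For equal sizes $n$, the condition in Theorem 2(b) is $r\to\infty$ with $r=o(n^{k-3/2})$. We make no claim for smaller samples. The corresponding boundary occurs in the minimax rates of Lee and Kennedy [10] for smooth binomial mixtures.

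*Note 5.* We have no closed form for $\rho(w)$, even when $r=1$. As is usual in local minimax results, the estimators below are tuned to $L$ and $F_0$.

## APPENDIX

We construct from each sample a location invariant statistic that behaves like $\langle h,Y_i\rangle$. Averaging does not reduce bias, so the mean of this statistic must be controlled to the accuracy of the whole data set. For this we use the Poisson product estimator of an exponential, a device from Monte Carlo methods (see [3]).

Put $Q(u)=1/f(F^{-1}(p+u))$, so that $\theta=Q(0)$. Almost everywhere near 0,
$$Q^{(m)}=-f^{(m)}/f^{m+2}+\Gamma(f,\dots,f^{(m-1)}).$$
The right side is evaluated at $F^{-1}(p+u)$, and $\Gamma$ is continuous where $f>0$. Let $\gamma$ be the value of the last term for $F_0$ at 0.

By the Arzelà–Ascoli theorem, $f,\dots,f^{(m-1)}$ approach the corresponding derivatives of $f_0$, uniformly on $I$ and over $\mathcal F(\varepsilon)$, as $\varepsilon\to0$. Given $\eta\in(0,1)$, we can therefore choose $d$ and $\varepsilon$ such that, for $F\in\mathcal F(\varepsilon)$, the density is bounded away from zero on $[-3d,3d]\subset I$ and
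$$|\theta/\theta_0-1|\le\eta,\qquad |Q^{(m)}-\gamma|\le(1+\eta)L\theta_0^{k+1}\quad\text{on }[F(-3d)-p,\ F(3d)-p].$$

Put
$$T=Nc_N/\theta_0^2,\qquad a_N=(1+\eta)c_N^{1/2}=(1+\eta)L\theta_0^{k+1}T^{-m}.$$
In both parts of Theorem 2, $\min n_i/T^2\to\infty$. Define
$$g(v)=a_N^{-1}\{Q(v/T)-\gamma(v/T)^m/m!\}$$
for $v/T$ in the above interval, and continue $g$ by its Taylor polynomials of degree $m-1$ at the endpoints. Then $g\in\mathcal G$ and $\theta=a_Ng(0)$.

Consider one sample, of size $n$ and location $\mu$. Let $\mu+\tau$ be the $p$th sample quantile of its first $\lceil n^{3/4}\rceil$ observations. Denote the remaining observations by $X_1,X_2,\dots$, and for the moment extend them to an infinite i.i.d. sequence. Let $\mathcal N$ be an independent Poisson variable with mean $\nu=n-3n^{3/4}$.

For $h\in\mathcal B$, written as $h(v)=\int e^{itv}\hat h(t)\,dt$, define
$$Z_l(x)=1\{X_l-(\mu+\tau)\le x\}-p,\qquad \Pi(t,x)=\prod_{l\le\mathcal N}\Big(1+\frac{itZ_l(x)}\nu\Big),$$
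$$S(h)=\int_{-2d}^{2d}\int\Pi(t,x)\,\hat h(t/T)\,dt\,dx,$$
$$y(h)=\frac1{a_N}\Big(S(h)-\frac{\gamma}{m!\,T^m}\int v^mh(v)\,dv\Big).$$

**LEMMA A1.** *Fix $h,\tilde h\in\mathcal B$ and suppose $n/T^2\to\infty$. The following hold conditionally on $\tau$, uniformly in $|\tau|\le d$ and $F\in\mathcal F(\varepsilon)$.*

(a) $Ey(h)=\langle h,g\rangle+o(1)$.

(b) *There are i.i.d. variables $\xi_l(h)$, functions of $X_l$ bounded by $CT$, such that*
$$S(h)-ES(h)=\nu^{-1}\sum_{l\le\mathcal N}\xi_l(h)-E\xi_1(h)+\mathrm{Rem},\qquad E(\mathrm{Rem})^2\le CT^3/n^2 .$$

(c) $E\xi_1(h)\xi_1(\tilde h)=\theta^2T\langle h,\tilde h\rangle+o(T)$.

*Proof.* Put $H(u)=Th(Tu)$ and $u=u(x)=F(x+\tau)-p$. As $x$ runs over $[-2d,2d]$, $u$ runs over an interval $\mathcal U$ containing a fixed neighborhood of 0, and $dx=Q(u)\,du$. Let $Q_1=Q1_{\mathcal U}$. Then
$$|Q_1(u)-\theta|\le C|u|\qquad\text{for all real }u.\tag{A.1}$$

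We have $EZ_l(x)=u$. With $v=u(x')$,
$$EZ_l(x)Z_l(x')=\kappa(u,v):=p(1-p)+\min(u,v)-p(u+v).$$
The Poisson generating function gives
$$E\,\Pi(t,x)\Pi(t',x')=\exp\{itu+it'v-tt'\kappa(u,v)/\nu\}.\tag{A.2}$$
Taking $t'=0$ shows that $ES(h)=\int HQ_1$. Since $h$ decreases faster than any power, (a) follows.

Expanding (A.2) gives
$$\operatorname{Var}S(h)=\sum_{j\ge1}\frac1{j!\,\nu^j}\iint\kappa(u,v)^jH^{(j)}(u)H^{(j)}(v)Q_1(u)Q_1(v)\,du\,dv.\tag{A.3}$$
Because $\hat h\in C_c^\infty$, for $j\ge1$ we have
$$\int H^{(j)}=0,\qquad \int|H^{(j)}|\le C^jT^j,\qquad \int|uH^{(j)}(u)|\,du\le C^jT^{j-1}.$$
With (A.1) this gives $|\int H^{(j)}Q_1|\le C^jT^{j-1}$. Also
$$|\kappa(u,v)^j-\kappa(0,0)^j|\le2j(|u|+|v|).$$
The $j$th double integral in (A.3) is therefore at most $C^jT^{2j-1}$ in absolute value. The terms with $j\ge2$ sum to at most $CT^3/n^2$.

Define
$$\xi_l(h)=\int_{-2d}^{2d}H'(u(x))Z_l(x)\,dx.$$
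The variance of $\nu^{-1}\sum_{l\le\mathcal N}\xi_l(h)$ is the term $j=1$ of (A.3). Differentiating (A.2) at $t'=0$ shows that its covariance with $S(h)$ is the same term. This proves the bound on the remainder.

Finally, write $X_l-\mu=F^{-1}(p+V_l)$, with $V_l$ uniform on $(-p,1-p)$. By (A.1),
$$\xi_l(h)=\int H'(u)(1\{V_l\le u\}-p)Q_1(u)\,du=-\theta H(V_l)+O(1).$$
This gives the bound $CT$ and also (c). ∎

*Proof of the upper bounds in Theorem 2.* Compute $y_i(h)$ from the $i$th sample, and put $\bar y(h)=\sum(n_i/N)y_i(h)$. Condition on values with $|\tau_i|\le d$ for all $i$. Let $\sigma=\theta/((1+\eta)\theta_0)$, so that $|\sigma-1|\le2\eta$. By Lemma A1,
$$\operatorname{Cov}(y_i(h),y_i(\tilde h))=\frac N{n_i}\big(\sigma^2\langle h,\tilde h\rangle+o(1)\big),$$
uniformly in $i$.

Fix finitely many kernels. Up to a term that vanishes in mean square, the centered vector of the $\bar y(h)$ is a centered compound Poisson vector. Its jumps are $O(T/(Na_N))=O((T/N)^{1/2})=o(1)$. It is therefore asymptotically normal with covariances $\sigma^2\langle h,\tilde h\rangle$, and its second moments converge. In case (a) the same holds for the independent vectors of the $y_i(h)$, with covariances $\sigma^2\langle h,\tilde h\rangle/w_i$.

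Choose a nearly optimal simple rule from Lemma 3 before choosing $\eta$. Estimate $\theta$ by $a_N$ times its value, with the following substitutions:

- for $R_N^{\rm av}$ in (a), use a rule for $w$, and replace $\langle h,Y_i\rangle$ by $y_i(h)$ for each kernel;
- for $R_N^{\rm pool}$, use a rule for $r=1$, and replace $\langle h,Y_1\rangle$ by $\bar y(h)$;
- for $R_N^{\rm av}$ in (b), use a linear rule, which gives $a_N\bar y(h)$.

In each case $(\hat\theta-\theta)/a_N$ is a fixed Lipschitz function of the centered vectors and of the numbers $\langle h,g\rangle-g(0)+o(1)$ and $\langle s_j,g\rangle+o(1)$. These numbers are bounded over $\mathcal G$. By passing to convergent subsequences, we see that the second moment differs by $o(1)$, uniformly, from the white noise risk at $g$ with the noise multiplied by $\sigma$. That risk differs from the one at $\sigma=1$ by $O(\eta)$, uniformly in $g$.

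It remains to remove the conditioning and the fictitious observations. Set $S(h)=0$ whenever $\mathcal N$ exceeds the number of available observations. Otherwise $|\Pi(t,x)|\le\exp(nt^2/2\nu^2)$, which is bounded for $|t|\le CT$. Hence always $|\hat\theta|\le CT$.

By the binomial and Poisson tail bounds, the probability that some $|\tau_i|>d$, or that some Poisson variable is too large, is at most $CN\exp(-cN^\delta)$. This event contributes $o(c_N)$ to the risk.

Averaging over the Poisson variables removes the randomization without increasing the risk. It preserves location invariance and, for the two averages, the form (1.1). Letting $\eta\to0$, and then letting the simple rule approach the bound in Lemma 3, proves the upper bounds. ∎
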